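# Sharp Convergence Rates for Agnostic Nyström Kernel Learning with Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyström approximation with uniformly sampled centers is the simplest way to scale kernel ridge regression. In the agnostic setting, where the target may lie outside the hypothesis space, the best known guarantees give the optimal rate $n^{-2r/(2r+\gamma)}$ with about $n^{\alpha/(2r+\gamma)}$ centers, provided that $2r+\gamma\ge\alpha$. Here $r,\gamma,\alpha$ are the regularity, capacity and compatibility exponents. We discard the training points that the centers represent poorly and clip the output. This removes the proviso and replaces $\alpha$ by
$$\theta=\min\{\alpha,\ 2r+\gamma,\ \beta+2r(1-\beta)\},$$
where $\beta\le1$ is the capacity exponent of the kernel over all input distributions. With $M$ centers the excess risk is $O(n^{-2r/(2r+\gamma)}+M^{-2r/\theta})$, without logarithmic factors, and we prove a matching lower bound. For Sobolev and Matérn kernels with $r\le1/2$ and arbitrary input distributions, order $n^{1-2r\gamma/(2r+\gamma)}$ centers are necessary and sufficient. Without trimming, polynomially more can be needed, even after clipping. Finally, we determine the order of the distribution-free risk for every bounded kernel of infinite rank.

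## 1. Introduction

Kernel ridge regression (KRR) learns a function from $n$ random examples and attains minimax rates under standard assumptions (Caponnetto & De Vito, 2007). A direct solution takes cubic time. The Nyström method lowers this cost by searching only in the span of $M$ kernel sections, whose centers are usually drawn uniformly from the sample (Williams & Seeger, 2001). The statistical question is how small $M$ can be before the rate deteriorates.

Rudi et al. (2015) gave sufficient conditions for targets in the reproducing kernel Hilbert space (RKHS). Li, Liu & Wang (2023) extended them to the agnostic setting, where the target may be rougher than every function in the RKHS. Their main theorem is governed by the *largest* ridge leverage over the input space. This quantity sets the number of centers and also restricts the admissible smoothness. It is sensitive to regions of very small probability. Even for a Matérn kernel, a density that vanishes quickly at one point can make the required number of centers exceed $n$.

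A bounded predictor, however, loses little on a region of small probability. The difficulty is that a few training points from such a region can distort the least squares fit everywhere else. *We therefore ask how many uniform centers agnostic learning needs when the learner may ignore those points, and we answer up to constant factors.*

### 1.1. Related Work

**1) Nyström approximation.** Bach (2013) and Rudi et al. (2015) bounded the number of uniform centers by the maximal leverage. Leverage score sampling replaces the maximum by the average (Alaoui & Mahoney, 2015; Rudi et al., 2015). Yang et al. (2017) gave examples on which uniform sampling fails.

**2) Agnostic kernel learning.** Lin & Cevher (2018) obtained optimal Nyström rates for $2r+\gamma>1$, and Li et al. (2023) for $2r+\gamma\ge\alpha$. Wang & Wang (2026) treat general spectral algorithms, stronger norms and unbounded targets. They also need $2r+\gamma$ to exceed the embedding index, and their number of uniform centers is again the maximal effective dimension, up to logarithms.

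**3) Nonlinear predictors.** Clipping was analyzed for KRR by Steinwart et al. (2009) and for Nyström estimators by Della Vecchia et al. (2024). Nonlinear predictors are known to admit bounds free of the maximal leverage. Examples are the online forecasters of Jézéquel et al. (2019) and the truncated least squares bound of Mourtada et al. (2021). We adapt the leave-one-out argument of the latter.

**4) Reweighting and uniform capacity.** Cohen et al. (2015) showed that down-weighting a few rows makes any matrix suitable for uniform sampling. Snelson & Ghahramani (2006) treat the Nyström residual as extra noise variance. Our trimming rule is related to both ideas. Capacity bounds that hold for all input distributions are studied by Takhanov (2026) and Janz et al. (2026).

### 1.2. Contributions

**1) On the statistical side.** We obtain the optimal rate for all $r\in(0,1]$, with no relation between $r$, $\gamma$ and $\alpha$. The noise needs only a bounded conditional variance (Theorem 3.8).

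**2) On the computational side.** We lower the number of uniform centers to $n^{\theta/(2r+\gamma)}$ and show that this order is necessary (Theorem 3.12). The gain cannot be obtained by tuning or clipping the usual estimator (Theorem 3.13). Theorem 3.16 gives matching bounds for each individual kernel.

**3) Proof techniques.** We never compare the empirical and population covariance operators. The risk is split into an in-sample bias, a variance and the probability of the discarded region. These are controlled by exchangeability and by telescoping arguments.

## 2. Backgrounds

The pairs $(x_i,y_i)_{i=1}^n$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_X$. The kernel $K$ is measurable and has a separable RKHS $\mathcal H$ with norm $\|\cdot\|_K$. We write $K_x=K(x,\cdot)$ and scale the kernel so that $K(x,x)\le1$.

### 2.1. KRR with the Nyström Method (KRR-Nyström)

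Draw centers $\tilde x_1,\dots,\tilde x_M$ uniformly without replacement from the inputs, and let $\mathcal H_M=\operatorname{span}\{K_{\tilde x_j}\}$. The usual estimator is
$$\widehat f_{M,\lambda}=\arg\min_{g\in\mathcal H_M}\ \sum_{i=1}^n(g(x_i)-y_i)^2+n\lambda\|g\|_K^2. \tag{1}$$

### 2.2. Trimmed KRR-Nyström

From now on $M=2m$ is even and $2\le M\le n/2$. Let $P_j$ be the orthogonal projection onto the span of $K_{\tilde x_1},\dots,K_{\tilde x_j}$, and let $\Delta_j(x)=\|(I-P_j)K_x\|_K^2$. In matrix form,
$$\Delta_m(x)=K(x,x)-\mathbf k_x^\top\mathbf K_{mm}^\dagger\mathbf k_x,\qquad \mathbf k_x=(K(x,\tilde x_j))_{j\le m},$$
where $\mathbf K_{mm}$ is the kernel matrix of the first $m$ centers. For a threshold $t\in(0,\infty]$, the retained region is
$$T=\{x:\Delta_m(x)\le t\}.$$
Let $D'$ consist of the $n-M$ examples not used as centers, and let $[v]_B=\max\{-B,\min\{v,B\}\}$. The trimmed estimator is
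$$\widehat f=[\widehat g]_B,\qquad \widehat g=\arg\min_{g\in\mathcal H_M}\sum_{(x,y)\in D',\ x\in T}(g(x)-y)^2+n\lambda\|g\|_K^2. \tag{2}$$
Like (1), it takes $O(nM^2)$ time, $O(nM)$ space and $M$ kernel evaluations per prediction. The region $T$ is used only during training.

## 3. Main Results

We first state the assumptions and recall the existing bound. We then give the refined bound, the lower bounds, and the results for a given kernel. All proofs are in the appendix.

Let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The excess risk of $f$ under the square loss is $\|f-f_\rho\|_\rho^2$.

**Definition 3.1** (Operators and effective dimensions)**.** Let $S:\mathcal H\to L^2_{\rho_X}$ be the inclusion, $L=SS^*$, $C=S^*S$ and $C_\lambda=C+\lambda I$. Set
$$\mathcal N(\lambda)=\operatorname{Tr}(CC_\lambda^{-1}),\qquad \mathcal N_\infty(\lambda)=\sup_x\langle K_x,C_\lambda^{-1}K_x\rangle_K .$$
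We write $\mathcal N_\nu(\lambda)$ for $\mathcal N(\lambda)$ computed with a probability measure $\nu$ in place of $\rho_X$.

**Assumption 3.2** (Outputs)**.** Almost surely, $|f_\rho(x)|\le B$ and $\operatorname{Var}(y\mid x)\le\sigma^2$.

**Assumption 3.3** (Regularity)**.** For some $r\in(0,1]$, $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le R$.

The agnostic range is $r<1/2$.

**Assumption 3.4** (Capacity and compatibility)**.** There are $Q\ge1$, $\alpha\in(0,1]$ and $\gamma\in[0,\alpha]$ such that, for all $\lambda>0$,
$$\mathcal N(\lambda)\le Q\lambda^{-\gamma},\qquad \mathcal N_\infty(\lambda)\le Q\lambda^{-\alpha}.$$

The second inequality always holds with $\alpha=1$.

### 3.1. Existing Results for KRR-Nyström

**Proposition 3.5** (Theorem 3.9 of Li et al., 2023)**.** *Suppose that the outputs are bounded, Assumptions 3.3 and 3.4 hold, and $2r+\gamma\ge\alpha$. If $\lambda=n^{-1/(2r+\gamma)}$ and $M\gtrsim n^{\alpha/(2r+\gamma)}\log n$, then with high probability*
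$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2=O\big(n^{-2r/(2r+\gamma)}\big).$$

The logarithm is omitted in their statement and appears in their proof. We quote this result only for comparison.

*Remark 3.6.* Call $K$ a *Sobolev kernel* of order $s>d/2$ if $\mathcal H=H^s([0,1]^d)$ with equivalent norms. Matérn kernels are of this type. For them $\gamma=d/(2s)$ is valid under every input distribution, but $\alpha$ depends on the distribution. Take $d=1$ and a density proportional to $x^k$. A bump of width $h$ at the origin gives $\mathcal N_\infty(\lambda)\gtrsim(h^{k+1}+\lambda h^{1-2s})^{-1}$. Hence $\alpha\ge(k+1)/(k+2s)$, which tends to $1$ as $k$ grows.

### 3.2. Refined Results for Trimmed KRR-Nyström

**Assumption 3.7** (Uniform capacity)**.** There is $\beta\in[\gamma,1]$ such that $\mathcal N_\nu(\lambda)\le Q\lambda^{-\beta}$ for all $\lambda>0$ and all probability measures $\nu$ on $\mathcal X$.

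This holds for every kernel with $\beta=1$, so it excludes no problem. It concerns the kernel alone and can be checked without knowing $\rho$. Sobolev kernels satisfy it with $\beta=d/(2s)$.

**Theorem 3.8.** *Under Assumptions 3.2–3.4 and 3.7, let*
$$\theta=\min\{\alpha,\ 2r+\gamma,\ \beta+2r(1-\beta)\},\qquad \lambda=\max\Big\{n^{-\frac1{2r+\gamma}},\ \Big(\frac{34Q}{\alpha M}\Big)^{1/\theta}\Big\}.$$
*Take $t=M\lambda$ if $\theta<\alpha$, and $t=\infty$ otherwise. Then the estimator (2) satisfies*
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\le\big(216R^2+4Q\sigma^2+24QB^2\big)\lambda^{2r}=O\Big(n^{-\frac{2r}{2r+\gamma}}+M^{-\frac{2r}\theta}\Big).$$
*In particular, $M\gtrsim n^{\theta/(2r+\gamma)}$ uniform centers give the rate $n^{-2r/(2r+\gamma)}$.*

*Remark 3.9.* With $\beta=1$, the theorem needs no assumption beyond those of Proposition 3.5. It then removes the restriction $2r+\gamma\ge\alpha$, the logarithm and the boundedness of the noise. When $\beta+2r(1-\beta)<\alpha$, it also saves a power of $n$ in the number of centers. If $\beta=\gamma>0$, that number is $O(n^{1-2r\gamma/(2r+\gamma)})$. This is sublinear however rough the target is and whatever the value of $\alpha$.

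The case $\theta<\alpha$ follows from an oracle inequality that involves no power laws.

**Proposition 3.10.** *Under Assumption 3.2, let $\lambda>0$ and $t=M\lambda$. Put $u=\mathbb E\,\rho_X(\mathcal X\setminus T)$. Then*
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\le24\inf_{f\in\mathcal H}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}+(4\sigma^2+16B^2)\frac{\mathcal N(\lambda)}n+4B^2u .$$

The number of centers enters only through $u$. The fraction of $D'$ that is discarded is an unbiased estimate of $u$, and it is available without labels.

**Corollary 3.11** (High probability)**.** *Let $\delta\in(0,1)$, $k=\lceil32\log(1/\delta)\rceil$ and $M\le\lfloor n/k\rfloor/2$. Apply the estimator of Theorem 3.8 to $k$ disjoint subsamples of size $\lfloor n/k\rfloor$, with $M$ centers each. With probability at least $1-\delta$, the pointwise median of the $k$ predictors has excess risk $O\big((k/n)^{2r/(2r+\gamma)}+M^{-2r/\theta}\big)$.*

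### 3.3. Lower Bounds

Let $\mathcal P(r,\gamma,\alpha,\beta)$ be the class of pairs $(K,\rho)$ with $|y|\le1$ that satisfy Assumptions 3.3, 3.4 and 3.7 with $R=1$ and $Q=2$. A *Nyström predictor* is any function
$$x\mapsto\phi\big(K(x,x),K(x,\tilde x_1),\dots,K(x,\tilde x_M)\big),$$
where the centers are uniform and $\phi$ may depend arbitrarily on the kernel and the whole sample.

**Theorem 3.12.** *There is $c>0$, depending only on $r$ and $\theta$, such that every Nyström predictor $\bar f$ satisfies*
$$\sup_{\mathcal P(r,\gamma,\alpha,\beta)}\mathbb E\|\bar f-f_\rho\|_\rho^2\ge c\Big(n^{-\frac{2r}{2r+\gamma}}+M^{-\frac{2r}\theta}\Big).$$

Thus Theorem 3.8 has the exact order for all admissible exponents. Without trimming, the exponent $\alpha$ cannot be lowered.

**Theorem 3.13.** *Let $r\le1/2$. Let $\bar f$ be $\widehat f_{M,\lambda}$ from (1) or its clipped version $[\widehat f_{M,\lambda}]_1$, with any data-dependent $\lambda>0$.*

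*(a) For all admissible $\gamma,\alpha,\beta$, some pair in $\mathcal P(r,\gamma,\alpha,\beta)$ gives $\mathbb E\|\bar f-f_\rho\|_\rho^2\ge cM^{-2r/\alpha}$.*

*(b) For every Sobolev kernel of order $s>d/2+1$, some $\rho$ with $|y|\le1$ that satisfies Assumption 3.3 with $R=1$ gives $\mathbb E\|\bar f-f_\rho\|_\rho^2\ge cM^{-2r}$.*

*In both cases $c>0$ is independent of $n$ and $M$.*

*Remark 3.14* (Data-dependent sampling)*.* Corollary 3.15 of Li et al. (2023) states that leverage score sampling gives (1) the optimal rate for every $r>0$. Its proof replaces $\mathcal N_\infty$ by $\mathcal N$ in a condition on $n$, but $\mathcal N_\infty$ does not depend on how the centers are sampled. In fact, the example for Theorem 3.13(a) can be tuned so that, with probability at least $1/2$, every linear combination of $K_{x_1},\dots,K_{x_n}$ has excess risk at least $cn^{-2r}$. For $2r+\gamma<1$, that corollary therefore cannot hold with constants depending only on its assumptions.

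### 3.4. Distribution-Free Results for a Given Kernel

**Definition 3.15** (Separation numbers)**.** For $N\ge1$, let
$$\pi_N=\sup_{z_1,\dots,z_N\in\mathcal X}\ \min_{j\le N}\ \operatorname{dist}^2\big(K_{z_j},\operatorname{span}\{K_{z_i}:i\ne j\}\big).$$

The sequence is nonincreasing and bounded by $1$. It is positive if $\dim\mathcal H=\infty$.

For a fixed kernel, let $\mathcal R_K(n,M)$ be the minimax expected excess risk in the following problem. The distribution is any $\rho$ with $|y|\le1$ that satisfies Assumption 3.3 with $R=1$. The estimator is any $\psi\circ g$, where $g\in\mathcal H_M$ and the nondecreasing function $\psi$ are chosen from the data.

**Theorem 3.16.** *Let $\dim\mathcal H=\infty$ and $r\in(0,1/2]$. Then*
$$\mathcal R_K(n,M)\asymp\min_{N\ge1}\Big\{\Big(\frac{\pi_N}N\Big)^{2r}+\frac Nn\Big\}+\min_{N\ge1}\Big\{\Big(\frac{\pi_N}M\Big)^{2r}+\frac NM\Big\}.$$
*The upper bound has an absolute constant and is attained by (2). The constant in the lower bound is an absolute multiple of $\pi_{201}$.*

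**Corollary 3.17** (Sobolev kernels with uniform sampling)**.** *For a Sobolev kernel of order $s$, with $\gamma=d/(2s)$ and $r\in(0,1/2]$,*
$$\mathcal R_K(n,M)\asymp n^{-\frac{2r}{2r+\gamma}}+M^{-\frac{2r}{\gamma+2r(1-\gamma)}}.$$
*The rate $n^{-2r/(2r+\gamma)}$ is thus attainable if and only if $M\gtrsim n^{1-2r\gamma/(2r+\gamma)}$.*

The second term is a cost of sampling all the centers uniformly. It decreases if half of them are fixed in advance.

**Corollary 3.18** (Partly designed centers)**.** *Under the assumptions of Theorem 3.8, let $r\le1/2$ and $\beta>0$. There are $m$ points, depending only on $K$, with the following property. If they replace $\tilde x_1,\dots,\tilde x_m$, then (2) with $t=\infty$ and a suitable $\lambda$ has expected excess risk $O(n^{-2r/(2r+\gamma)}+M^{-2r/\beta})$.*

## 4. Comparison and Discussion

*Table 1. Numbers of uniform centers sufficient for the rate $n^{-2r/(2r+\gamma)}$ when $r\le1$. The first four rows omit logarithmic factors.*

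| Approach | Range | Centers $M$ |
|---|---|---|
| Rudi et al. (2015) | $r\ge1/2$ | $n^{\alpha/(2r+\gamma)}$ |
| Lin & Cevher (2018) | $2r+\gamma>1$ | $n^{1/(2r+\gamma)}$ |
| Li et al. (2023) | $2r+\gamma\ge\alpha$ | $n^{\alpha/(2r+\gamma)}$ |
| Wang & Wang (2026) | $2r+\gamma>\alpha$ | $n^{\alpha/(2r+\gamma)}$ |
| Theorems 3.8 and 3.12 | all $r>0$ | $n^{\theta/(2r+\gamma)}$, also necessary |
| Corollary 3.17 (Sobolev, any $\rho_X$) | $0<r\le1/2$ | $n^{1-2r\gamma/(2r+\gamma)}$, also necessary |

- **An example.** The Matérn-$3/2$ kernel on $[0,1]^3$ has $s=3$ and $\gamma=1/2$. Consider the worst case over input distributions. For $r=1/4$, the usual estimator needs order $n$ centers, and the trimmed one needs $n^{3/4}$. For $r=1/8$, the usual estimator has risk at least of order $n^{-1/4}$ for every $M\le n/2$, even after clipping. The trimmed one attains $n^{-1/3}$ with $n^{5/6}$ centers.
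- **Why both modifications are used.** Clipping limits the loss at test points that the centers represent poorly. Trimming prevents training points of the same kind from biasing the fit elsewhere.
- **Where the exponent is unchanged.** If $\theta=\alpha$, which includes all $r\ge1/2$, we remove only the logarithm from the number of centers. By Theorem 3.12 no further saving is possible there.
- **Limitations.** We need a known bound on $f_\rho$, so the unbounded targets of Wang & Wang (2026) are not covered. Neither are stronger norms or the degenerate case $\alpha=0$. The tuning depends on the exponents. The lower bounds are minimax statements, and their hard distributions depend on $n$ and $M$.

## 5. Conclusion

For bounded agnostic targets, the cost of uniform Nyström sampling can be measured by the probability of the region that the centers miss. Trimming the training points in that region gives the minimax trade-off between sample size and number of centers, at the same order of cost as the usual fit. Extending this trade-off to unbounded targets remains open.

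## References

Alaoui, A. and Mahoney, M. W. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.

Arcangéli, R., López de Silanes, M. C., and Torrens, J. J. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107, 2007.

Bach, F. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Della Vecchia, A., De Vito, E., Mourtada, J., and Rosasco, L. The Nyström method for convex loss functions. *JMLR*, 25, 2024.

Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

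Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57, 2011.

Janz, D., Akhavan, A., and Tsybakov, A. B. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

Jézéquel, R., Gaillard, P., and Rudi, A. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*, 2019.

Li, J., Liu, Y., and Wang, W. Optimal convergence rates for agnostic Nyström kernel learning. *ICML*, 2023.

Lin, J. and Cevher, V. Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. *ICML*, 2018.

Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. *NIPS*, 2015.

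Shamir, O. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 16, 2015.

Snelson, E. and Ghahramani, Z. Sparse Gaussian processes using pseudo-inputs. *NIPS 18*, 2006.

Steinwart, I., Hush, D., and Scovel, C. Optimal rates for regularized least squares regression. *COLT*, 2009.

Takhanov, R. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.

Wang, C. and Wang, Y. Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948, 2026.

Wenzel, T., Santin, G., and Haasdonk, B. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411, 2021.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

Yang, Y., Pilanci, M., and Wainwright, M. J. Randomized sketches for kernels: Fast and optimal nonparametric regression. *Annals of Statistics*, 45, 2017.

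## A. Proofs

The centers are independent draws from $\rho_X$ and are independent of $D'$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_T^2=\int_Tf^2\,d\rho_X$. For $f\in\mathcal H$ we have $\|C_\lambda^{1/2}f\|_K^2=\|f\|_\rho^2+\lambda\|f\|_K^2$.

### A.1. Operator Inequalities

**Lemma A.1.** *Let $z_1,\dots,z_k$ be independent draws from $\rho_X$. Let $\mathbf G$ be the Gram matrix of any subfamily of $PK_{z_1},\dots,PK_{z_k}$, where $P$ is an orthogonal projection. The subfamily and $P$ may be random. Then for $\tau>0$,*
$$\mathbb E\operatorname{Tr}\big(\mathbf G(\mathbf G+\tau I)^{-1}\big)\le\mathcal N(\tau/k).$$

*Proof.* Let $\varphi(v)=v/(v+\tau)$ and $A=\sum_jK_{z_j}\otimes K_{z_j}$. The matrix $\mathbf G$ is dominated by a principal submatrix of the full Gram matrix, whose nonzero eigenvalues are those of $A$. Hence $\operatorname{Tr}\varphi(\mathbf G)\le\operatorname{Tr}\varphi(A)$. For a unit vector $e$, two applications of Jensen's inequality give $\mathbb E\langle e,\varphi(A)e\rangle\le\varphi(k\langle e,Ce\rangle)$. Sum over an orthonormal eigenbasis of $C$. □

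**Lemma A.2.** *Under Assumption 3.3, let $h_\lambda=(L+\lambda I)^{-1}f_\rho$ and $f_\lambda=S^*h_\lambda$. Then*
$$\|C_\lambda^{-1/2}f_\lambda\|_K\le\|h_\lambda\|_\rho\le R\lambda^{r-1},\qquad\|f_\lambda-f_\rho\|_\rho\le R\lambda^r.$$
*If $r\le1/2$, then also $\|f_\lambda-f_\rho\|_\rho^2+\lambda\|f_\lambda\|_K^2\le R^2\lambda^{2r}$.*

*Proof.* We have $\|C_\lambda^{-1/2}S^*\|\le1$ and $f_\rho-Sf_\lambda=\lambda h_\lambda$. The left side of the last claim equals $\lambda\langle f_\rho,(L+\lambda I)^{-1}f_\rho\rangle_\rho$. Now use $v^a/(v+\lambda)\le\lambda^{a-1}$, valid for $a\in[0,1]$, with $a=r$ and $a=2r$. □

Call $z_1,\dots,z_N$ *$t$-separated* if each $K_{z_j}$ has squared distance greater than $t$ from the span of the others. For an invertible Gram matrix $\mathbf G$, this squared distance equals $1/(\mathbf G^{-1})_{jj}$. Part (ii) below is the classical maximal volume argument (Goreinov & Tyrtyshnikov, 2001).

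**Lemma A.3.**

*(i) If $N$ points are $t$-separated with $t>0$, then $\operatorname{Tr}(\mathbf G(\mathbf G+tI)^{-1})\ge N/2$. Under Assumption 3.7 this implies $N^{1-\beta}t^\beta\le2Q$. In particular, $\pi_N\le(2Q)^{1/\beta}N^{1-1/\beta}$ if $\beta>0$.*

*(ii) There are at most $N-1$ points whose kernel sections span a space within squared distance $2\pi_N$ of every $K_x$.*

*(iii) If a subspace of dimension at most $N$ is within squared distance $\omega$ of every $K_x$, then $\mathcal N_\nu(\lambda)\le N+\omega/\lambda$ for every $\nu$.*

*Proof.* (i) The eigenvalues $v_i$ of $t\mathbf G^{-1}$ have average less than $1$. By convexity, $\sum_i(1+v_i)^{-1}\ge N/2$, and this sum is the stated trace. The trace also equals $\mathcal N_\nu(t/N)$ for the uniform measure $\nu$ on the points. It is therefore at most $Q(N/t)^\beta$.

(ii) Let $V$ be the supremum of the Gram determinants of $N$ points. If $V=0$, fewer than $N$ sections span $\mathcal H$. Otherwise choose $N$ points with determinant at least $V/2$. Delete one whose squared distance from the span of the others is at most $\pi_N$. Putting any $x$ in its place multiplies the determinant by the ratio of the two squared distances, so this ratio is at most $2$.

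(iii) Let $P$ project onto the subspace, and let $C$ be the covariance operator of $\nu$. Use $CC_\lambda^{-1}\preceq I$ on the range of $P$ and $CC_\lambda^{-1}\preceq C/\lambda$ on its complement. Finally, $\operatorname{Tr}((I-P)C(I-P))\le\omega$. □

### A.2. Error Decomposition

Add an independent test pair to $D'$ and relabel the resulting pairs $(x_i,y_i)_{i\le\ell}$, where $\ell=n-M+1$. Put $\tau=n\lambda$, so that $\lambda\le\tau/\ell\le2\lambda$. Let $J=\{i\le\ell:x_i\in T\}$, and let $Z:\mathcal H_M\to\mathbb R^J$ evaluate a function at these inputs. Define
$$W=ZZ^*(ZZ^*+\tau I)^{-1},\qquad\mathbf f=(f_\rho(x_i))_{i\in J},\qquad\mathcal B=\frac1\ell\,\mathbb E|(I-W)\mathbf f|^2.$$

**Lemma A.4.** *Under Assumption 3.2, for every $t\in(0,\infty]$ and with $u=\mathbb E\,\rho_X(\mathcal X\setminus T)$,*
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\le\underbrace{4\mathcal B}_{\text{bias}}+\underbrace{(4\sigma^2+16B^2)\mathcal N(\lambda)/n}_{\text{variance}}+\underbrace{4B^2u}_{\text{trimming error}}. \tag{3}$$
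*For every $g\in\mathcal H_M$ that depends only on the centers,*
$$\mathcal B\le\mathbb E\big[\|g-f_\rho\|_T^2+2\lambda\|g\|_K^2\big]. \tag{4}$$

*Proof.* Let $g^{(i)}$ minimize $\sum_{j\in J\setminus\{i\}}(g(x_j)-y_j)^2+\tau\|g\|_K^2$ over $\mathcal H_M$. Given the centers, the $\ell$ pairs are exchangeable. Therefore
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2=\frac1\ell\sum_{i=1}^\ell\mathbb E\big([g^{(i)}(x_i)]_B-f_\rho(x_i)\big)^2.$$
Each squared error is at most $4B^2$, so the indices outside $J$ contribute at most $4B^2u$.

Condition on the centers and all inputs, and take $i\in J$. The function $g^{(i)}$ is also the ridge fit on all of $J$ when $y_i$ is replaced by $g^{(i)}(x_i)$. Thus $(1-W_{ii})g^{(i)}(x_i)=\sum_{j\ne i}W_{ij}y_j$. With $\varepsilon_j=y_j-f_\rho(x_j)$, this reads
$$(1-W_{ii})\big(g^{(i)}(x_i)-f_\rho(x_i)\big)=-((I-W)\mathbf f)_i+\sum_{j\ne i}W_{ij}\varepsilon_j .$$
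Since $W^2\preceq W$, the last sum is centered with variance at most $\sigma^2W_{ii}(1-W_{ii})$.

Clipping does not increase the error. If $W_{ii}\le1/2$, the conditional mean squared error is therefore at most $4((I-W)\mathbf f)_i^2+2\sigma^2W_{ii}$. If $W_{ii}>1/2$, it is at most $4B^2\le8B^2W_{ii}$. Sum over $i\in J$. Lemma A.1 gives $\mathbb E\operatorname{Tr}W\le\mathcal N(\tau/\ell)\le\mathcal N(\lambda)$, and (3) follows from $\ell\ge n/2$.

The vector $W\mathbf f$ is the ridge fit to $\mathbf f$, so $|(I-W)\mathbf f|^2\le|Zg-\mathbf f|^2+\tau\|g\|_K^2$. Dividing by $\ell$ and taking expectations gives (4). □

### A.3. Estimates for Error Terms

#### A.3.1. Estimate for the trimming error

The exchangeability step below is of the kind used by Cohen et al. (2015) for leverage scores.

**Lemma A.5.** *Let $t=M\lambda$.*

*(i) We have $u\le4\mathcal N(\lambda)/M$.*

*(ii) If $\pi_N\le t$, then $u\le2N/M$.*

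*(iii) Under Assumption 3.7 with $\beta<1$, we have $u\le2\,(2Q\lambda^{-\beta}/M)^{1/(1-\beta)}$.*

*Proof.* Draw $m+1$ independent points from $\rho_X$. Let $k$ count those whose kernel section has squared distance greater than $t$ from the span of the other $m$. By exchangeability,
$$u=\frac{\mathbb Ek}{m+1}\le\frac{2\,\mathbb Ek}M.$$
The $k$ counted points are $t$-separated. Lemmas A.3(i) and A.1 give $\mathbb Ek\le2\mathcal N(t/(m+1))\le2\mathcal N(\lambda)$, which proves (i). If $\pi_N\le t$, then $k<N$, which proves (ii). For (iii), Lemma A.3(i) gives $k\le(2Q(M\lambda)^{-\beta})^{1/(1-\beta)}$. □

#### A.3.2. Estimate for the Nyström error with trimming

We apply to random points an energy identity that is standard in greedy kernel interpolation (see Wenzel et al., 2021).

**Lemma A.6.** *Let $t<\infty$ and $f\in\mathcal H$. The function $g=\frac1m\sum_{j=m}^{M-1}P_jf\in\mathcal H_M$ satisfies*
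$$\|g\|_K\le\|f\|_K,\qquad\mathbb E\|f-g\|_T^2\le\frac tm\|f\|_K^2.$$
*This remains true if the first $m$ centers are arbitrary fixed points.*

*Proof.* The first bound is immediate. Let $e_j=(I-P_j)f$ and $z=\tilde x_{j+1}$. Then $e_j(z)=\langle e_j,(I-P_j)K_z\rangle_K$, and $e_{j+1}$ is obtained from $e_j$ by removing its component along $(I-P_j)K_z$. Hence
$$e_j(z)^2=\Delta_j(z)\big(\|e_j\|_K^2-\|e_{j+1}\|_K^2\big).$$
For $j\ge m$ we have $\Delta_j\le\Delta_m\le t$ on $T$. Moreover, $z$ has law $\rho_X$ and is independent of $(T,e_j)$. It follows that
$$\mathbb E\|e_j\|_T^2\le t\,\mathbb E\big(\|e_j\|_K^2-\|e_{j+1}\|_K^2\big).$$
The sum over $m\le j<M$ is at most $t\|f\|_K^2$. Since $f-g$ is the average of these $e_j$, convexity finishes the proof. □

#### A.3.3. Estimate for the Nyström error without trimming

We correct the residual repeatedly with fresh centers, as in the golfing scheme of Gross (2011). The regularization level doubles at each step. The batch sizes then form a geometric series, so no logarithm appears.

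**Lemma A.7.** *Under Assumption 3.4, let $\lambda<1$ and $M\ge34Q\lambda^{-\alpha}/\alpha$. For every $f\in\mathcal H$ there is $g\in\mathcal H_M$, depending only on $f$ and the centers, such that*
$$\mathbb E\|C_\lambda^{1/2}(f-g)\|_K^2\le4\lambda^2\|C_\lambda^{-1/2}f\|_K^2.$$

*Proof.* Let $\lambda_j=2^j\lambda$, and let $k$ be the first index with $\lambda_k\ge1$. For $j<k$ put $m_j=\lceil16Q\lambda_j^{-\alpha}\rceil\le17Q\lambda_j^{-\alpha}$. Since $1-2^{-\alpha}\ge\alpha/2$, we have $\sum_jm_j\le M$. Take disjoint batches of $m_j$ centers, with empirical covariance operators $\widehat C_j$. Define
$$e_0=f,\qquad v_j=C_{\lambda_j}^{-1}e_j,\qquad e_{j+1}=(C-\widehat C_j)v_j,\qquad a_j=\|C_{\lambda_j}^{-1/2}e_j\|_K.$$
Then $e_j=\widehat C_jv_j+\lambda_jv_j+e_{j+1}$. Thus $g=\sum_{j<k}\widehat C_jv_j$ lies in $\mathcal H_M$, and
$$f-g=\sum_{j<k}\lambda_jv_j+e_k.$$
Given the earlier batches, $e_{j+1}$ is a centered empirical mean. Consequently
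$$\mathbb Ea_{j+1}^2\le\mathbb E\|C_{\lambda_j}^{-1/2}e_{j+1}\|_K^2\le\frac{\mathcal N_\infty(\lambda_j)}{m_j}\,\mathbb E\|v_j\|_\rho^2\le\frac1{16}\mathbb Ea_j^2.$$
We also have $\|C_\lambda^{1/2}v_j\|_K\le a_j$. Since $\|C\|\le1\le\lambda_k$, we have $\|C_\lambda^{1/2}e_k\|_K\le2\lambda_ka_k$. Minkowski's inequality now gives
$$\big(\mathbb E\|C_\lambda^{1/2}(f-g)\|_K^2\big)^{1/2}\le\lambda a_0\Big(\sum_{j<k}2^{-j}+2\cdot2^{-k}\Big)=2\lambda a_0.\qquad\square$$

**Lemma A.8.** *Suppose that Assumption 3.3 and the conditions of Lemma A.7 hold, and that $t=\infty$. If $r>1/2$, suppose also that $n\lambda\ge1$. Then $\mathcal B\le54R^2\lambda^{2r}$.*

*Proof.* Apply Lemma A.7 to $f_\lambda$. By Lemma A.2, the resulting $g$ satisfies
$$\mathbb E\big[\|g-f_\lambda\|_\rho^2+\lambda\|g-f_\lambda\|_K^2\big]\le4R^2\lambda^{2r}. \tag{5}$$
For $r\le1/2$, (4), (5) and Lemma A.2 give $\mathcal B\le(4+16)R^2\lambda^{2r}$.

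For $r>1/2$, let $\mathbf h=(h_\lambda(x_i))_{i\le\ell}$ and $v=\ell^{-1}\sum_ih_\lambda(x_i)K_{x_i}$. The vector $v$ is independent of the centers and has mean $f_\lambda$. It satisfies $\mathbb E\|v-f_\lambda\|_K^2\le\|h_\lambda\|_\rho^2/\ell$. Since $Z^*\mathbf h=\ell P_Mv$,
$$\mathbf f=(\mathbf f-Zg)+ZP_M(g-v)+\ell^{-1}ZZ^*\mathbf h.$$
The operators $I-W$, $(I-W)Z$ and $(I-W)ZZ^*$ have norms at most $1$, $\sqrt\tau$ and $\tau$. Using $\tau/\ell\le2\lambda$, we obtain
$$\frac{\mathcal B}3\le\mathbb E\big[\|g-f_\rho\|_\rho^2+2\lambda\|g-f_\lambda\|_K^2\big]+\Big(\frac{2\lambda}\ell+4\lambda^2\Big)\|h_\lambda\|_\rho^2.$$
By (5) and Lemma A.2, the first term is at most $10R^2\lambda^{2r}$. Since $1/\ell\le2/n\le2\lambda$, the second is at most $8R^2\lambda^{2r}$. □

### A.4. Proofs of the Upper Bounds

*Proof of Proposition 3.10.* Fix $f\in\mathcal H$ and insert the function $g$ of Lemma A.6 into (4). Since $t/m=2\lambda$,
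$$\mathcal B\le2\|f-f_\rho\|_\rho^2+4\lambda\|f\|_K^2+2\lambda\|f\|_K^2.$$
Substitute this into (3). □

*Proof of Theorem 3.8.* If $\lambda\ge1$, the trivial bound $4B^2$ suffices. Let $\lambda<1$. The choice of $\lambda$ gives
$$\mathcal N(\lambda)/n\le Q\lambda^{2r},\qquad M\ge34Q\lambda^{-\theta}/\alpha.$$

Suppose that $\theta=\alpha$. Then $u=0$. If $r>1/2$, then $2r+\gamma>1$ and so $n\lambda\ge1$. Lemma A.8 and (3) give the claim.

Suppose that $\theta<\alpha$. Then $\theta<1$, which forces $r<1/2$. If $\theta=2r+\gamma$, Lemma A.5(i) gives $u\le\lambda^{\theta-\gamma}=\lambda^{2r}$. Otherwise $\theta=\beta+2r(1-\beta)$ with $\beta<1$, and Lemma A.5(iii) gives
$$u\le2\lambda^{(\theta-\beta)/(1-\beta)}=2\lambda^{2r}.$$
In both cases the claim follows from Proposition 3.10 and Lemma A.2. □

*Proof of Corollary 3.11.* Let $\epsilon$ be the bound of Theorem 3.8 for one subsample. Call a predictor good if its excess risk is at most $8\epsilon$. By the inequalities of Markov and Hoeffding, at least $3k/4$ predictors are good with probability at least $1-e^{-k/32}\ge1-\delta$.

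At each $x$, at least $k/2$ predictors are no closer to $f_\rho(x)$ than the median is. On the above event, at least $k/4$ of these are good. The squared error of the median at $x$ is then at most $4/k$ times the sum of the squared errors of the good predictors. Integrating gives the bound $32\epsilon$. □

*Proof of Corollary 3.18.* Use the points of Lemma A.3(ii) with $N=m+1$, adding arbitrary points if there are fewer than $m$. Take $\lambda=\max\{n^{-1/(2r+\gamma)},(2Q/m)^{1/\beta}\}$. By Lemma A.3(i), $\Delta_m\le2\pi_{m+1}\le M\lambda$ everywhere. The thresholds $t=M\lambda$ and $t=\infty$ therefore give the same estimator, and $u=0$. Lemmas A.4 and A.6 allow the first $m$ centers to be fixed, so Proposition 3.10 and Lemma A.2 apply. □

### A.5. Proofs of the Lower Bounds

We use two standard tools. First, let $\rho_X$ have finite support with invertible Gram matrix $\mathbf G$, and let $\mathbf v$ list the values of $f$ on the support. Then $\|L^{-1/2}f\|_\rho^2=\mathbf v^\top\mathbf G^{-1}\mathbf v$ is the least squared RKHS norm of an interpolant of $f$. For $r\le1/2$, Hölder's inequality gives
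$$\|L^{-r}f\|_\rho^2\le\big(\|f\|_\rho^2\big)^{1-2r}\big(\mathbf v^\top\mathbf G^{-1}\mathbf v\big)^{2r}. \tag{6}$$
The second tool is a form of Assouad's lemma.

**Lemma A.9.** *Let $x$ be uniform on $z_1,\dots,z_N$. For $\xi\in\{\pm1\}^N$, let $y\in\{\pm1\}$ have mean $a\xi_j$ at $z_j$, where $a>0$ and $a^2\le\min\{1/4,N/(24n)\}$. Let $\Xi$ contain at least three quarters of all sign vectors. Then every estimator has expected excess risk at least $a^2/8$ for some $\xi\in\Xi$.*

*Proof.* If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is $\frac nNa\log\frac{1+a}{1-a}\le3na^2/N\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. For uniform $\xi$, the expected fraction of wrongly estimated signs is therefore at least $3/8$. Vectors outside $\Xi$ account for at most $1/4$. Each wrong sign costs at least $a^2/N$. □

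*Proof of Theorem 3.12.* We prove the two terms separately. We repeatedly use $v/(v+\lambda)\le(v/\lambda)^\eta$ for $v>0$ and $\eta\in[0,1]$.

**The term in $n$.** Let $\mu=n^{-1/(2r+\gamma)}$ and $N=\lfloor\mu^{-\gamma}\rfloor$. Take the uniform distribution on $N$ points, with $K(x,x')=N\mu\,\mathbf 1\{x=x'\}\le1$. Then $L=\mu I$. For every $\nu$ and every $\eta\in[\gamma,1]$,
$$\mathcal N_\nu(\lambda)\le\mathcal N(\lambda)=\mathcal N_\infty(\lambda)=\frac{N\mu}{\mu+\lambda}\le\lambda^{-\eta},$$
where the first step is concavity. Apply Lemma A.9 with $a^2=\mu^{2r}/48\le N/(24n)$. All sign vectors satisfy Assumption 3.3.

**The term in $M$.** Let $p=1/(4M)$, $\mu=p^{1/\theta}$ and $N=\lceil\mu^{2r}/(4p)\rceil$. Then $N\le\max\{1,\mu^{2r-\theta}\}$ and $2Np<1$. Take $N$ pairs of points, each point having mass $p$. On these points let $K(x,x')=\mu^{1-\theta}\mathbf 1\{x=x'\}$. One more point carries the remaining mass, and both $K$ and $f_\rho$ vanish there.

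On each pair let $f_\rho$ take the values $a$ and $-a$, where $a^2=\mu^{2r}/(4Np)\le1$. Let $y=f_\rho(x)$. Then $Lf_\rho=\mu f_\rho$ and $\|f_\rho\|_\rho^2=\mu^{2r}/2$, so Assumption 3.3 holds. The three terms in the definition of $\theta$ give, respectively,
$$\mathcal N_\infty(\lambda)\le\mu^{\alpha-\theta}\lambda^{-\alpha}\le\lambda^{-\alpha},\qquad\mathcal N(\lambda)\le2N\mu^\gamma\lambda^{-\gamma}\le2\lambda^{-\gamma},$$
$$\mathcal N_\nu(\lambda)\le(2N)^{1-\beta}\mu^{(1-\theta)\beta}\lambda^{-\beta}\le2\lambda^{-\beta}.$$
The last line uses concavity and the identity $(2r-\theta)(1-\beta)+(1-\theta)\beta=\beta+2r(1-\beta)-\theta$.

A given pair contains no center with probability at least $1-2pM=1/2$. A Nyström predictor then takes the same value at both of its points, which costs at least $2pa^2$. The expected excess risk is thus at least $Npa^2=\frac14(4M)^{-2r/\theta}$. □

The next construction uses a rare input with a large feature vector, a familiar obstruction for linear predictors (see Shamir, 2015).

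**Lemma A.10.** *Let $\rho_X$ give mass $q\le1/4$ to a point $b$ and share the rest equally over a set $U$ of one or two other points. Let $\mathcal H_U=\operatorname{span}\{K_x:x\in U\}$. Suppose that $g(b)=\langle w,g|_U\rangle$ for all $g\in\mathcal H_U$, where $|w|^2\ge16/q$. Let $y=f_\rho(x)$, with $f_\rho|_U=aw/|w|$, $f_\rho(b)=0$ and $0<a\le1/2$.*

*(i) Every $g\in\mathcal H_U$ has excess risk at least $a^2/32$.*

*(ii) If $q=1/(2M)$, both estimators in Theorem 3.13 have expected excess risk at least $a^2/768$.*

*Proof.* Suppose that $g\in\mathcal H_U$ satisfies $qg(b)^2\le4a^2$. Then $|\langle w/|w|,g|_U\rangle|\le a/2$, so the vectors $g|_U$ and $f_\rho|_U$ are at distance at least $a/2$. At some $x\in U$ the squared error is at least $a^2/8$. This stays true after clipping at $1$, because $1-a\ge a$. That point has mass at least $1/4$, so both $g$ and $[g]_1$ have excess risk at least $a^2/32$. If instead $qg(b)^2>4a^2$, the error of $g$ at $b$ alone exceeds $4a^2$. This proves (i).

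For (ii), $b$ is not a center with probability at least $1/2$. Independently, the number $n_b$ of its occurrences in $D'$ is binomial with mean $(n-M)q\ge nq/2\ge1/2$. The Paley–Zygmund inequality gives $n_b\ge nq/4$ with probability at least $1/12$. When both events occur, $g=\widehat f_{M,\lambda}$ lies in $\mathcal H_U$. Comparing it with the zero function in (1) gives $n_bg(b)^2\le na^2$. Hence $qg(b)^2\le4a^2$, and the first part of the proof applies. □

*Proof of Theorem 3.13 and Remark 3.14.* Let $q=1/(2M)$.

(a) Let $\mathcal X=\{x_0,b\}$, $U=\{x_0\}$ and $\mu=q^{1/\alpha}/32$. Define $K$ by the feature vectors $\sqrt\mu\,(1,0)$ at $x_0$ and $4\sqrt{\mu/q}\,(1,1)$ at $b$. Then $w=4/\sqrt q$ and $K(x,x)\le q^{1/\alpha-1}\le1$.

The kernel has rank two, so $\mathcal N_\nu(\lambda)\le\min\{2,1/\lambda\}\le2\lambda^{-\eta}$ for all $\nu$ and all $\eta\in[0,1]$. Since $C\succeq qK_x\otimes K_x$ at both points,
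$$\mathcal N_\infty(\lambda)\le\min\{1/q,\ q^{1/\alpha-1}/\lambda\}\le\lambda^{-\alpha}.$$
The target with values $(a,0)$ has squared RKHS norm $2a^2/\mu$. By (6), Assumption 3.3 holds for $a^2=\mu^{2r}/4$. Lemma A.10(ii) proves (a).

For Remark 3.14, take $\alpha=1$ and $q=1/(2n)$ in this example. With probability at least $1/2$ the whole sample misses $b$, and Lemma A.10(i) applies.

(b) Let $x_0$ be the center of the cube, and let $x_\varepsilon$ be its shift by $\varepsilon$ in the first coordinate. The space $H^s$ embeds in $C^{1,\eta}$ for some $\eta>0$. Therefore $v_\varepsilon=(K_{x_\varepsilon}-K_{x_0})/\varepsilon$ converges in $\mathcal H$ to the representer $v_0$ of $f\mapsto\partial_1f(x_0)$. Testing on affine functions shows that $K_{x_0}$ and $v_\varepsilon$ are linearly independent for all small $\varepsilon\ge0$.

Let $g_\varepsilon$ be the element of their span with $g_\varepsilon(x_0)=0$ and $\langle g_\varepsilon,v_\varepsilon\rangle_K=1$. Then $g_\varepsilon\to g_0\ne0$ in $\mathcal H$. Fix $b$ with $g_0(b)\ne0$, so that $b\ne x_0$. For $U=\{x_0,x_\varepsilon\}$ we have $g_\varepsilon|_U=(0,\varepsilon)$, and hence $|w|\ge|g_\varepsilon(b)|/\varepsilon$. Taking $\varepsilon=c_1\sqrt q$ with a small constant $c_1$ gives $|w|^2\ge16/q$.

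The target of Lemma A.10 is interpolated by an affine function of slope at most $2a/\varepsilon$, multiplied by a fixed smooth cutoff that equals $1$ near $x_0$ and $0$ at $b$. This interpolant has norm $O(a/\varepsilon)$. By (6), Assumption 3.3 holds for $a=c_2\varepsilon^{2r}$ with a small constant $c_2$. Then $a^2\asymp M^{-2r}$, and Lemma A.10(ii) applies. □

### A.6. Proofs for a Given Kernel

*Proof of Theorem 3.16.*

**Upper bound.** Let $N_1$ and $N_2$ attain the two minima. Take $\lambda=\max\{\pi_{N_1}/N_1,\pi_{N_2}/M\}$ and $t=M\lambda$. Lemma A.3(ii)–(iii) gives $\mathcal N(\lambda)\le3N_1$, and Lemma A.5(ii) gives $u\le2N_2/M$. Apply Proposition 3.10 and Lemma A.2.

**Test points.** Fix $N$. Choose $z_1,\dots,z_N$ whose Gram matrix satisfies $(\mathbf G^{-1})_{jj}\le2/\pi_N$ for all $j$. Suppose that $\mathbf v$ has independent uniform entries $\pm a$ in $N'$ coordinates and zeros elsewhere. By Markov's inequality, with probability at least $3/4$,
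$$\mathbf v^\top\mathbf G^{-1}\mathbf v\le8a^2N'/\pi_N. \tag{7}$$

**Lower bound in $n$.** Take the uniform distribution on these points, $N'=N$ and $a^2=\frac1{24}\min\{(\pi_N/N)^{2r},N/n\}$. By (6), the targets satisfying (7) obey Assumption 3.3. Lemma A.9 gives
$$\mathcal R_K(n,M)\ge c\min\{(\pi_N/N)^{2r},N/n\}. \tag{8}$$

**Lower bound in $M$.** Let $201\le N\le\max\{M,201\}$ and $N'=N-1$. Give mass $p=1/(400M)$ to each of $z_2,\dots,z_N$, which we call light, and the remaining mass to $z_1$. Let $y=f_\rho(x)$, with $f_\rho(z_1)=0$ and independent uniform values $\pm a$ at the light points. Choose $a$ so that
$$\|f_\rho\|_\rho^2=N'pa^2=\tfrac1{3200}\min\{(\pi_N/M)^{2r},N/M\}.$$
Then $a\le1$. By (6), the targets satisfying (7) obey Assumption 3.3.

The expected number of centers at light points is $N'/400$. With probability at least $3/4$ there are at most $N'/100$ of them. In that case $\mathcal H_M$ and the constants span a space of dimension at most $N'/100+2\le N'/50$.

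On the finite support, every set $\{\psi\circ g>0\}$ has the form $\{g-c'>0\}$. The positivity sets of a function space of dimension $V$ cut out at most $(eN'/V)^V$ subsets of $N'\ge V$ points (Devroye et al., 1996, Chapter 13). So at most $(50e)^{N'/50}\le e^{N'/10}$ sign patterns are available on the light points.

The true signs are independent of the centers. By Hoeffding's inequality and a union bound, they lie within Hamming distance $N'/4$ of an available pattern with probability at most $e^{N'/10-N'/8}\le e^{-5}<0.01$. Hence, with probability at least $0.49$, (7) holds and every available predictor has excess risk at least $N'pa^2/4$. Averaging over the signs, we find an admissible target that gives
$$\mathcal R_K(n,M)\ge c\min\{(\pi_N/M)^{2r},N/M\}. \tag{9}$$

**Matching the minima.** Each minimum in the theorem has the form $\min_N\{A_N+N/k\}$, where $k\in\{n,M\}$ and $A_N\le1$ is nonincreasing. Let $N_*\le k+1$ be the first $N$ with $A_N<N/k$. The minimum is at most $2N_*/k$.

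If $N_*\ge202$, use (8) or (9) with $N=N_*-1$, for which $\min\{A_N,N/k\}\ge N_*/(2k)$. Otherwise the minimum is at most $402/k$. In that case use $N=201$, for which $\min\{A_N,N/k\}\ge\pi_{201}/(201k)$ because $2r\le1$. □

*Proof of Corollary 3.17.* We use the following sampling inequality (Arcangéli et al., 2007). If $s>d/2$ and $f\in H^s([0,1]^d)$ vanishes on a grid of sufficiently small mesh $h$, then $\|f\|_\infty\le ch^{s-d/2}\|f\|_{H^s}$. For any finite set $U$,
$$\operatorname{dist}\big(K_x,\operatorname{span}\{K_z:z\in U\}\big)=\sup\{f(x):\|f\|_K\le1,\ f|_U=0\}. \tag{10}$$
Hence a grid of at most $N$ points spans a space within squared distance $O(N^{1-1/\gamma})$ of every $K_x$. Lemma A.3(iii) with $N=\lceil\lambda^{-\gamma}\rceil$, together with $\mathcal N_\nu(\lambda)\le1/\lambda$ for $\lambda>1$, gives Assumption 3.7 with $\beta=\gamma$. Lemma A.3(i) then gives $\pi_N\lesssim N^{1-1/\gamma}$.

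Conversely, place $N$ points at mutual distances at least $h\asymp N^{-1/d}$. A smooth bump of height $1$ and radius $h/2$ has squared $H^s$ norm $O(h^{d-2s})$. By (10), $\pi_N\gtrsim N^{1-1/\gamma}$.

Substitute $\pi_N\asymp N^{1-1/\gamma}$ into Theorem 3.16. The first minimum is balanced at $N\asymp n^{\gamma/(2r+\gamma)}$, and the second at $N\asymp M^{\gamma(1-2r)/(\gamma+2r(1-\gamma))}$. These choices give the two stated terms. □
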